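# Saddle Points and Maxima as Attractors of the Newton-Raphson Method with a Generalized Inverse

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

For a system of $m$ equations in $n$ unknowns,

$$f(x)=0, \tag{1}$$

with Jacobian $J(x)$, Ben-Israel [1] introduced the iteration

$$x_{p+1}=g(x_p),\qquad g(x)=x-J^+(x)f(x)\qquad(p=0,1,\dots). \tag{2}$$

Under hypotheses which bound $J^+$, and so keep the rank of $J$ constant, he proved convergence to a stationary point of

$$F(x)=\sum_{i=1}^m f_i^2(x). \tag{3}$$

He cautioned that the limit may be a saddle point. In his Example 3 this happens from starting points on a line where $J$ is singular.

One may hope that such limits are accidents. Every nonzero step of (2) is in a direction of descent for $F$, so a point which attracts all nearby starting points might be expected to be a minimum. Dedieu and Shub [2] proved this for linearly attracting fixed points at which $J$ has rank $n$. Similar conclusions hold for analytic gradient flows [3] and for gradient descent with small steps [4].

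The convergence theory of [1] was developed further by Boggs [5], Deuflhard and Heindl [6], Dedieu and Kim [7], Zeng [8] and others. Griewank and Osborne [9] showed that a singular zero can repel Newton's method, and Mascarenhas [10] gave an example of divergence with line searches. Attraction to points which are not minima has been studied for stochastic methods [11, 12].

In this paper it is shown that, once the rank of $J$ may drop, "stationary point" cannot be improved to "minimum," even for a point which attracts a whole neighborhood.

- There are four polynomial equations in three unknowns, with $J$ of full rank except at one saddle point of $F$, such that (2) converges quadratically to this saddle point from every nearby starting point (Theorem 2, Example 1). For analytic $f$ with continuous $g$, two unknowns do not suffice.
- If $g$ is continuous, the gradient of $F$ has index one at an attracting point (Theorem 1). For stationary points modeled on a homogeneous form, up to one added square and a radial factor, this is the only restriction (Theorem 3).
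- For every even $n$ there is a $C^\infty$ system for which (2) converges from every starting point to the global maximum of $F$ (Theorem 4). For odd $n$ and continuous $g$ this is impossible.

Theorem 1 is an application of classical degree theory. The constructions appear to be new.

## NOTATIONS

All spaces are real, with the Euclidean norm and inner product $(\cdot,\cdot)$. The transpose of $A$ is $A^*$, and its Moore-Penrose inverse is $A^+$. The letter $C$ denotes positive constants, not always the same.

A point is *stationary* if $\operatorname{grad}F=2J^*f$ vanishes there. Since $A^+$ and $A^*$ have the same null space, these are the fixed points of $g$. A *saddle point* is a stationary point which is neither a local minimum nor a local maximum of $F$.

The *index*, $\operatorname{ind}$, of a continuous vector field at an isolated zero is its Brouwer degree on a small ball around that zero.

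A polynomial $P(y,\xi)$, where $y\in\mathbb R^k$ and $\xi\in\mathbb R$, has *weight* $d$ if

$$P(ty,t^2\xi)=t^dP(y,\xi).$$

It is then odd or even in $y$ according as $d$ is odd or even. Subscripts $y$ and $\xi$ denote partial derivatives.

## RESULTS

**DEFINITION.** A stationary point $x_*$ is an *attractor* if $x_p\to x_*$ uniformly for $x_0$ in some ball around $x_*$.

**THEOREM 1.** *Let $f$ be continuously differentiable, and let $g$ be continuous in a neighborhood of an attractor $x_*$. Then $x_*$ is an isolated stationary point, and $\operatorname{ind}(\operatorname{grad}F)=1$ at $x_*$.*

**PROOF.** Let $B$ be a small closed ball around $x_*$. All iterates $g^p$ map $B$ into the given neighborhood: uniform convergence ensures this for large $p$, and continuity for the remaining $p$. Hence each $g^p$ is continuous on $B$. Its only fixed point in $B$ is $x_*$.

For large $p$ the set $g^p(B)$ lies in the interior of $B$, so $x-g^p(x)$ has index one. If $p$ is prime, and a fixed point is isolated for both $g$ and $g^p$, then the indices of $x-g(x)$ and $x-g^p(x)$ are congruent modulo $p$ [13, 14]. Taking large primes, we find that $x-g(x)=J^+f$ has index one.

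Finally,

$$(J^+f,\,J^*f)=\|JJ^+f\|^2>0\qquad(x\in B,\ x\ne x_*). \tag{4}$$

The segment joining $J^+f$ to $J^*f$ therefore avoids zero, and the two fields have the same index. Q.E.D.

**COROLLARY.** *Under the assumptions of Theorem 1:*

*(i) If $n$ is odd, then $x_*$ is not a local maximum.*

*(ii) If $f$ is analytic and $n\le2$, then $x_*$ is not a saddle point.*

**PROOF.** At an isolated stationary point which is a local minimum, the gradient has index one [15]. At a local maximum it therefore has index $(-1)^n$, which gives (i).

For analytic $F$ the index at an isolated stationary point is $1-\chi$, where $\chi$ is the Euler characteristic of

$$\{x:\|x-x_*\|=\varepsilon,\ F(x)\le F(x_*)\}$$

for small $\varepsilon$ [16]. At a saddle point with $n\le2$ this set is a nonempty finite union of points and closed arcs, and is not a whole circle. Thus $\chi\ge1$, which gives (ii). Q.E.D.

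**REMARK.** Suppose that $f$ is twice continuously differentiable and $J(x_*)$ has rank $n$. Then

$$g'(x_*)=I-\tfrac12(J^*J)^{-1}F''(x_*).$$

An estimate $\|x_p-x_*\|\le Cq^p\|x_0-x_*\|$ with $q<1$, valid for all $x_0$ near $x_*$, forces this matrix to have spectral radius less than one. Then $F''(x_*)$ is positive definite, as in [2]. So the rank must drop at the attractors constructed below.

The next theorem produces attractors without any assumption on the sign of $F(x)-F(x_*)$.

**THEOREM 2.** *Let $d\ge3$ be odd. Let $\Phi(y,\xi)$ be a vector polynomial of weight $d$ such that $\Phi_y$ has rank $k$ for $(y,\xi)\ne0$. Let $\psi(y,\xi)$ be a scalar polynomial of weight $2d$ with $\psi(0,\xi)=0$. Put*

$$v=\Phi_y^*(\Phi-\xi\Phi_\xi)+\operatorname{grad}_y\psi,\qquad b_0=-(\Phi_y^*\Phi_y)^{-1}v, \tag{5}$$

*and assume that*

$$v(y,\xi)\ne0\quad\text{for } y\ne0,\ \xi\ge0, \tag{6}$$

$$b_0(y,1)=-y+O(\|y\|^3)\quad\text{as } y\to0. \tag{7}$$

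*Then there are constants $0<c\le\frac12$ and $L\ge1$ such that*

$$\begin{aligned}\|b_0\|&>c\|y\| &&(y\ne0,\ \xi\ge0),\\ \|y+b_0\|&\le L\|y\|^3/\xi &&(0<\|y\|^2\le\xi).\end{aligned} \tag{8}$$

*For any such constants, and any $K\ge8L(1+1/c)^2$, consider the system in $x=(y,z)\in\mathbb R^k\times\mathbb R$ given by*

$$f=\big(\xi,\ \Phi(y,\xi),\ 1+\psi(y,\xi)\big),\qquad \xi=z+K\|y\|^2. \tag{9}$$

*Its Jacobian has rank $k+1$ for $x\ne0$, the map $g$ is continuous, and the origin is an attractor. Moreover, there is a $q\in(0,1)$ such that for all sufficiently small $x_0$*

$$\|x_p\|\le Cq^{2^p}\|x_0\|\qquad(p=0,1,\dots). \tag{10}$$

**PROOF.** Let $\rho=\max(\|y\|,|\xi|^{1/2})$, and let $\Sigma$ be the compact set $\rho=1$. The function $b_0$ is smooth away from the origin and odd in $y$, and

$$b_0(ty,t^2\xi)=t\,b_0(y,\xi).$$

The second inequality of (8) now follows from (7). The ratio $\|b_0\|/\|y\|$, given the value 1 at $y=0$, is continuous and positive on the part of $\Sigma$ where $\xi\ge0$. This gives the first inequality.

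The statement on the rank is clear in the coordinates $(y,\xi)$. Also $J^*(0)f(0)=0$.

*The step.* For $x\ne0$ the step $(b,\zeta)=-J^+f$ is the unique least squares solution of the linearized system. Put $\eta=\zeta+2K(y,b)$. Then $(b,\eta)$ minimizes

$$(\xi+\eta)^2+\|\Phi+\Phi_yb+\Phi_\xi\eta\|^2+(1+\psi+\psi_yb+\psi_\xi\eta)^2, \tag{11}$$

and the next iterate has the coordinates

$$y_+=y+b,\qquad \xi_+=\xi+\eta+K\|b\|^2. \tag{12}$$

Write $t=\rho^2$, $(y,\xi)=(\rho Y,tX)$ and $(b,\eta)=(\rho B,tH)$. With all polynomials evaluated at $(Y,X)\in\Sigma$, let

$$D=\Phi+\Phi_yB+\Phi_\xi H,\qquad \Lambda=\psi+\psi_yB+\psi_\xi H.$$

Then (11) becomes $t^2(X+H)^2+t^d\|D\|^2+(1+t^d\Lambda)^2$, with normal equations

$$\begin{aligned}X+H+t^{d-2}\big[(\Phi_\xi,D)+(1+t^d\Lambda)\psi_\xi\big]&=0,\\ \Phi_y^*D+(1+t^d\Lambda)\operatorname{grad}_y\psi&=0.\end{aligned} \tag{13}$$

These equations are linear in $(B,H)$, with coefficients polynomial in $(Y,X,t)$. At $t=0$ they are nonsingular, with solution $H=-X$, $B=b_0(Y,X)$. Their solution is therefore smooth in a neighborhood of $\Sigma\times\{0\}$.

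By the parities of $\Phi$ and $\psi$, the function $B$ is odd in $Y$ and $H$ is even in $Y$. At $Y=0$ we have $\Phi_\xi=0$ and $\psi_\xi=0$, so that $X+H=0$ for every $t$. Hence

$$B-b_0(Y,X)=O(t\|Y\|),\qquad X+H=O(t\|Y\|^2)$$

uniformly on $\Sigma$. For small $\rho$ there is thus a constant $C_1>0$ with

$$\|b-b_0\|\le C_1\rho^2\|y\|,\qquad |\xi+\eta|\le C_1\rho^2\|y\|^2. \tag{14}$$

In particular $\|b\|\le C\|y\|$, and (12) gives

$$\rho_+\le C\|y\|,\qquad \|g(x)\|\le C\|y\|. \tag{15}$$

This proves the continuity of $g$ at the origin. It also shows that an iterate with $y=0$ is followed by the origin, so we may assume $y\ne0$ below.

*Capture.* By (8), (14) and compactness, there is an $\varepsilon>0$ such that $\|b\|\ge c\|y\|$ at all points of

$$\mathcal A=\{\xi\ge-\varepsilon\|y\|^2\}$$

with small $\rho$. This set contains

$$\mathcal B=\{\xi\ge4L\|y\|^2\}.$$

Consider any point with small $\rho$. If $\|b\|\ge c\|y\|$, then (12) and (14) give

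$$\xi_+\ge\tfrac12K\|b\|^2,\qquad \|y_+\|\le(1+1/c)\|b\|. \tag{16}$$

By the choice of $K$, the next iterate lies in $\mathcal B$. If instead $\|b\|<c\|y\|$, then $\|y_+\|\ge\frac12\|y\|$ and $\xi_+\ge-C_1\rho^2\|y\|^2$, so the next iterate lies in $\mathcal A$. Consequently $x_p\in\mathcal B$ for all $p\ge2$, as long as $\rho$ stays small.

*Convergence.* On $\mathcal B$ we have $\rho^2=\xi$. Put

$$e=L\|y\|^2/\xi+C_1\xi,$$

so that $e\le\frac12$ for small $\rho$. By (8) and (14),

$$\|y_+\|\le e\|y\|\le\tfrac12\|y\|. \tag{17}$$

By (15), (17) and induction, if $x_0$ is small enough then $\rho$ stays small and

$$\rho_p\le C2^{-p}\|y_0\|\qquad(p\ge1). \tag{18}$$

Thus the origin is an attractor.

From (17) we have $\|b\|\ge\frac12\|y\|$, and hence $\xi_+\ge K\|y\|^2/8$ by (16). Since $K\ge72L$,

$$e_+\le\tfrac19e^2+C_1\xi_+. \tag{19}$$

By (18) and (19), $e_p\to0$ uniformly in $x_0$. Also $\xi_+\le C\|y\|^2\le Ce^2$, so (19) yields $e_+\le Ce^2$. It follows that $e_p\le Cq_1^{2^p}$ for some $q_1<1$ independent of $x_0$. Together with (15) and (17), this proves (10). Q.E.D.

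**REMARKS.** (a) On the paraboloid $\xi=0$ the step may lead downhill and away from the origin. Being straight, it leaves the paraboloid, through the term $K\|b\|^2$ in (12). It then lands in a region where $b$ is nearly $-y$. A second order error of this kind also drives the divergence found in [9].

(b) On the paraboloid, $v$ is the gradient in $y$ of $\frac12\|\Phi\|^2+\psi$. For $\xi>0$ it need not be a gradient. This allows it to turn from one direction to another without vanishing, as the next proof shows.

**THEOREM 3.** *Let $\varphi$ be a homogeneous polynomial of degree $\nu\ge2$ on $\mathbb R^k$, with $\operatorname{grad}\varphi(y)\ne0$ for $y\ne0$. The following are equivalent.*

*(i) $\operatorname{ind}(\operatorname{grad}\varphi)=1$ at the origin.*

*(ii) There is a polynomial system in $(y,z)\in\mathbb R^{k+1}$ for which $g$ is continuous near the origin, the origin is an attractor, and*

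$$F=1+\xi^2+\gamma\|y\|^{2N}\varphi(y)+o\big(\xi^2+\|y\|^{2N+\nu}\big),\qquad \xi=z+K\|y\|^2, \tag{20}$$

*for some $\gamma,K>0$ and some integer $N\ge0$.*

*If (i) holds, the system can be chosen so that $J(x)$ has rank $k+1$ for $x\ne0$ and (10) holds.*

**PROOF.** By Euler's identity,

$$\big(\operatorname{grad}(\|y\|^{2N}\varphi),\operatorname{grad}\varphi\big)=\|y\|^{2N}\Big(\|\operatorname{grad}\varphi\|^2+\frac{2N\nu\varphi^2}{\|y\|^2}\Big). \tag{21}$$

Hence the gradients of $\varphi$ and $\|y\|^{2N}\varphi$ have the same index.

Assume (ii), and regard $F$ as a function of $(y,\xi)$. This change of coordinates preserves the index of the gradient. Let $h=2N+\nu$. As $t\to0+$, the polynomials

$$t^{-h}\big(F(ty,t^{h/2}\xi)-1\big)$$

tend to $\xi^2+\gamma\|y\|^{2N}\varphi$. Their degrees are bounded, so their gradients converge uniformly on the unit sphere. By Theorem 1 and the continuity of the degree, the gradient of the limit has index one. This gives (i).

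Now assume (i). We first construct the field $v(y,1)$, and then a system which has this field.

*The field.* An even map of a sphere to itself has even degree. Hence $\nu$ is even and $\operatorname{grad}\varphi$ is odd. By the equivariant Hopf theorem, two odd maps of a sphere to itself with the same degree are homotopic through odd maps [17, Section II.4]. There is therefore a continuous odd field $\widetilde P$ on the ball $\|y\|\le4$, vanishing only at the origin, with

$$\widetilde P=y\quad(\|y\|\le1),\qquad \widetilde P=\operatorname{grad}\varphi\quad(2\le\|y\|\le4).$$

Approximate the continuous odd field $(\widetilde P-y)/\|y\|^2$ uniformly on this ball by an odd polynomial $Q$, and put $P=y+\|y\|^2Q$. If the approximation is close enough, then for some $c_1>0$

$$\|P\|\ge c_1\|y\|\quad(\|y\|\le2),\qquad (P,\operatorname{grad}\varphi)>0\quad(2\le\|y\|\le4). \tag{22}$$

Write $P=y+P_3+P_5+\dots+P_s$, where $P_j$ is homogeneous of degree $j$. Let

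$$T(y)=(\|y\|/3)^{2N}\varphi(y).$$

We claim that for all large $N$

$$P(y)+\operatorname{grad}T(y)\ne0\qquad(y\ne0). \tag{23}$$

- For $\|y\|\le2$ this follows from (22) and the bound $\|\operatorname{grad}T\|\le CN(2/3)^{2N}\|y\|$.
- For $2\le\|y\|\le4$, both terms have a positive inner product with $\operatorname{grad}\varphi$, by (21) and (22).
- For $\|y\|\ge4$ and large $N$ we have $(\|y\|/3)^{2N}\|\operatorname{grad}\varphi\|>\|P\|$. By (21), the sum again has a positive inner product with $\operatorname{grad}\varphi$.

Fix such an $N$ for which $d=N+\nu/2$ is odd and greater than $s$.

*The system.* Put $a=(2/(s+1))^{1/2}$ and $A_j=2P_j/(a(j-1))$. Let $\Phi(y,1)$ consist of the following blocks, each with $k$ components:

$$ay,\qquad ay+A_j(y)\quad(j=3,5,\dots,s),\qquad \|y\|^{d-1}y. \tag{24}$$

Extend it to a polynomial of weight $d$ by multiplying each term of degree $j$ by $\xi^{(d-j)/2}$. The first block shows that $\Phi_y$ has rank $k$ for $\xi\ne0$, and the last block shows this for $y\ne0$. By the choice of $a$, we have $\Phi_y^*\Phi_y=I+O(\|y\|^2)$ at $\xi=1$.

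In $\Phi-\xi\Phi_\xi$, each term of degree $j$ in $y$ is multiplied by $\kappa_j=1-(d-j)/2$. At $\xi=1$, the first and last blocks therefore contribute gradients to $\Phi_y^*(\Phi-\xi\Phi_\xi)$. The block $ay+A_j$ contributes

$$\begin{aligned}&(aI+A_j')^*(\kappa_1ay+\kappa_jA_j)\\ &\quad=a(\kappa_j-\kappa_1)A_j+\operatorname{grad}\Big[\tfrac12\kappa_1a^2\|y\|^2+a\kappa_1(A_j,y)+\tfrac12\kappa_j\|A_j\|^2\Big],\end{aligned}$$

and $a(\kappa_j-\kappa_1)A_j=P_j$. Since $y$ is itself a gradient, it follows that

$$\Phi_y^*(\Phi-\xi\Phi_\xi)=P+\operatorname{grad}\Gamma\qquad(\xi=1)$$

for an even polynomial $\Gamma$ of degree at most $2d$ with $\Gamma(0)=0$.

Let $\psi$ be the polynomial of weight $2d$ with $\psi(y,1)=T-\Gamma$. Then $\psi(0,\xi)=0$, and

$$v(y,1)=P+\operatorname{grad}T,\qquad v(y,0)=\operatorname{grad}T. \tag{25}$$

The second identity holds because $v(y,0)$ is the part of $v(y,1)$ of degree $2d-1$.

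Condition (6) follows from (21), (23), (25) and homogeneity. Condition (7) holds since $v(y,1)=y+O(\|y\|^3)$. Thus Theorem 2 applies to the system (9) for large $K$.

It remains to verify (20). By (5) and (25), $\|\Phi\|^2+2\psi=2T$ at $\xi=0$. Hence

$$F=1+\xi^2+2T(y)+O\big(|\xi|\,\|y\|^{2d-2}+|\xi|^d+\|y\|^{4d}\big).$$

Since $d\ge3$ and

$$2|\xi|\,\|y\|^{2d-2}\le\|y\|^{d-2}\big(\xi^2+\|y\|^{2d}\big),$$

the remainder is as stated. Q.E.D.

**COROLLARY.** *For every $n\ge3$ there is a polynomial system in $n$ unknowns, with $J(x)$ of rank $n$ for $x\ne0$, for which the origin is a saddle point of $F$ and (10) holds.*

**PROOF.** Take $k=n-1$ and $\varphi=-y_1^2-y_2^2+y_3^2+\dots+y_k^2$. Its gradient has index one, and (20) shows that $F-1$ takes both signs near the origin. Q.E.D.

For maxima, Theorem 1 leaves only even $n$ open. Among $C^\infty$ systems every even $n$ occurs, and the attraction can be global.

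**THEOREM 4.** *For every even $n$ there is a $C^\infty$ map $f:\mathbb R^n\to\mathbb R^{3n/2}$ with the following properties. The map $g$ is continuous, the origin is the only stationary point, $F(x)<F(0)$ for all $x\ne0$, and*

$$\|x_p\|\le C2^{-p}\|x_0\|\qquad\text{for every }x_0\in\mathbb R^n. \tag{26}$$

*For $n=2$, moreover, $J(x)$ has rank 2 for $x\ne0$, and $F(x)\to0$ as $\|x\|\to\infty$.*

**PROOF.** It suffices to treat $n=2$. The general case follows by taking $n/2$ copies in separate variables, since $J$ and $J^+$ are then block diagonal. We first choose a map $G$, and then find $f$ with $g=G$.

*The map.* Write $x=re^{i\theta}$ and put

$$\lambda(\theta)=\tfrac14+M\sin^26\theta,\qquad \delta(\theta)=\tfrac\pi3+\tfrac1{12}\sin6\theta,\qquad G(x)=\lambda e^{i\delta}x, \tag{27}$$

with $G(0)=0$. The constant $M>0$ is fixed below.

Under $G$ the angle $\omega=6\theta$ changes, modulo $2\pi$, to $\omega+\frac12\sin\omega$. The points $0$ and $\pi$ are fixed, and every other orbit moves monotonically within $(0,\pi)$ or $(-\pi,0)$. Whenever $\lambda>\frac12$, the angle $\omega$ moves by more than $1/(4\sqrt M)$. This can happen at most $4\pi\sqrt M$ times along an orbit. So the iterates of $G$ satisfy (26).

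*The flow.* Let $W(x)=G(x)-x$. Along the solutions of $\dot x=W(x)$,

$$\dot r/r=\lambda\cos\delta-1,\qquad \dot\theta=\lambda\sin\delta>0.$$

Define

$$\tau(\theta)=\int_0^\theta\frac{d\theta'}{\lambda\sin\delta},\qquad A(\theta)=\int_0^\theta\Big(\cot\delta-\frac1{\lambda\sin\delta}\Big)d\theta'.$$

As $M\to\infty$, dominated convergence gives $A(2\pi)\to\int_0^{2\pi}\cot\delta\,d\theta$. This limit is positive because $0<\delta<\pi/2$. Fix $M$ so that $\mu=A(2\pi)/\tau(2\pi)>0$. The solutions then spiral outward, although the iterates of $G$ converge to the origin.

The function $A-\mu\tau$ has period $2\pi$. Hence

$$s=\frac{\log r-A(\theta)+\mu\tau(\theta)}{\mu},\qquad \vartheta=\frac{2\pi}{\tau(2\pi)}\big(\tau(\theta)-s\big)\pmod{2\pi} \tag{28}$$

define a diffeomorphism of the punctured plane onto a cylinder. Along the flow, $\dot s=1$ and $\dot\vartheta=0$. Thus $W=\partial/\partial s$ in these coordinates.

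*The system.* Let $\sigma(s)=1/(1+e^{-2s^3})$, and put

$$R(s)=\exp\Big(-\int_{-\infty}^s\sigma\Big),\qquad \alpha(s)=\int_{-\infty}^s\sqrt{\sigma(1-\sigma)}.$$

Since $\sqrt{\sigma(1-\sigma)}=1/(2\cosh s^3)\le e^{-|s|^3}$, we have $0<\alpha<\pi$. Define

$$f=R(s)\,\big(\sin\alpha(s)\cos\vartheta,\ \sin\alpha(s)\sin\vartheta,\ \cos\alpha(s)\big),\qquad f(0)=(0,0,1). \tag{29}$$

We have $s=\mu^{-1}\log r+O(1)$. As $r\to0$, the functions $R-1$ and $\alpha$, and all their derivatives in $s$, therefore vanish faster than any power of $r$. The derivatives of $s$ and $e^{i\vartheta}$ with respect to $x$ grow at most like powers of $1/r$. Hence $f$ is $C^\infty$, and $J(0)=0$.

The function $F=R^2$ has a negative derivative in $s$, and decreases from 1 to 0. This proves the statements about $F$.

For $x\ne0$ the vectors $f_s$ and $f_\vartheta$ are nonzero and orthogonal, so $J$ has rank 2. Furthermore,

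$$(f,f_\vartheta)=0,\qquad (f,f_s)=-\sigma R^2,\qquad \|f_s\|^2=R'^2+R^2\alpha'^2=\sigma R^2.$$

The orthogonal projection of $f$ on the range of $J$ is thus $-f_s=-JW$. Therefore $J^+f=-W$, and $g=G$. Q.E.D.

**REMARKS.** (a) These attractors depend on the drop in rank, and no persistence under arbitrary perturbations of $f$ is claimed.

(b) The Hessian of $F$ is positive semidefinite and singular at the attractors of Theorems 2 to 4, and the map (29) is not analytic at the origin. It is not decided here whether, for polynomial $f$ with continuous $g$, an attractor can be a maximum or have a negative Hessian eigenvalue. Examples 2 and 3 show that such points can at least attract open sets.

## EXAMPLES

**EXAMPLE 1.** *A saddle point which attracts a neighborhood quadratically.* In the unknowns $(y_1,y_2,z)$ put $u=y_1^2+y_2^2$ and $\xi=z+10^4u$, and let

$$f=\begin{cases}f_1=\xi\\ f_2=uy_1-\xi y_2\\ f_3=uy_2+\xi y_1\\ f_4=1+\frac12u\xi^2-2u^3.\end{cases}$$

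On the axis $u=0$ we have $F=1+z^2$. On the paraboloid $\xi=0$ we have $F=1-3u^3+4u^6$. The origin is therefore a saddle point.

With $y=y_1+iy_2$, this is (9) with $d=3$, $\Phi=(u+i\xi)y$ and $\psi=\frac12u\xi^2-2u^3$. In the radial and angular directions,

$$\Phi_y=\begin{pmatrix}3u&-\xi\\ \xi&u\end{pmatrix},\qquad \det\Phi_y=3u^2+\xi^2.$$

Formula (5) gives $v=(\xi^2-9u^2-iu\xi)y$ and $b_0=\beta y$, where

$$1+\beta=\frac{18+16\tau^2+i\tau(27-\tau^2)}{(3+\tau^2)^2},\qquad \tau=\xi/u.$$

We check (8) with $c=1/10$ and $L=6$.

- For $0\le\tau\le1$ we have $\operatorname{Re}\beta\ge1$.
- For $1\le\tau\le4$ the function $\operatorname{Im}\beta$ is decreasing, and so is at least $44/361$.
- For $\tau\ge4$ we have $\operatorname{Re}(1+\beta)\le16/(3+\tau^2)\le16/19$.

Thus $|\beta|>1/10$ for $\tau\ge0$. The real and imaginary parts of $\tau(1+\beta)$ are bounded in modulus by $8/\sqrt3$ and $9/4$, so $|1+\beta|\le6/\tau$.

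Since $8\cdot6\cdot11^2<10^4$, Theorem 2 applies. The estimate (10) holds for all small $x_0$, including those with $F(x_0)<F(0)$.

The system can also be made solvable. Multiply $f_2$ and $f_3$ by $1-2u^3$. This changes (13) by terms of order $t^3$ with the same parities, and $\Phi_\xi$ still vanishes at $y=0$. So (14), and with it (10), remains true. The origin is still a saddle point, and every point with $\xi=0$ and $2u^3=1$ now solves (1).

**EXAMPLE 2.** *A strict local maximum, with negative curvature, which attracts an open set.* In the unknowns $(y,z)\in\mathbb R^2$ put $\xi=z+y^2$, and let

$$f=\begin{cases}f_1=\xi\\ f_2=y^3\\ f_3=1-\frac59\xi^2-6\xi y^4-\frac23y^6.\end{cases}$$

Then

$$F=1-\tfrac19\xi^2-\tfrac13y^6+o(\xi^2+y^6).$$

So the origin is a strict local maximum, and $F''(0)$ has the eigenvalue $-2/9$.

For $y\ne0$ the rank of $J$ is 2. Put $w=\xi/y^2$ and $b=\beta y$. The normal equations, scaled by $y$ and $y^2$ as in (13), give

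$$\frac{\xi+\eta}{y^2}=\frac{10}9w+O(y^2),\qquad \beta=\frac{1+24w}9+O(y^2),$$

with remainders analytic in $(y,w)$. By (12),

$$y_+=y\Big(\frac{10+24w}9+O(y^2)\Big),\qquad w_+=\frac{90w+(1+24w)^2}{(10+24w)^2}+O(y^2).$$

This map of $(y,w)$ has the fixed point $(0,-\frac16)$, with eigenvalues $\frac23$ and $-\frac16$. Hence, for small $\varepsilon$, the sequence (2) converges to the maximum from every point of the open set

$$0<|y|<\varepsilon,\qquad |w+\tfrac16|<\varepsilon.$$

**EXAMPLE 3.** *A nondegenerate local maximum reached from almost every point.* In Example 2 of [1] the first step lands on a line, and in Example 3 of [1] the Jacobian is singular along a line. The following system, in the unknowns $(y_1,y_2,z)$, combines the two effects:

$$f=\begin{cases}f_1=z\\ f_2=(1+z)(y_1^2+y_2^2)\\ f_3=2-z-z^2\big(2(z-1)^2+y_1^2+2y_2^2\big).\end{cases}$$

Near $x_*=(0,0,1)$,

$$F=2-2y_1^2-4y_2^2-2(z-1)^2+O(\|x-x_*\|^3),$$

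so $x_*$ is a nondegenerate local maximum.

We have $\det J=-4y_1y_2z^2(1+z)$. If this is nonzero at $x_0$, the first step is an ordinary Newton step, and it lands on the plane $z=0$. On that plane, with $u=y_1^2+y_2^2$,

$$f=\begin{pmatrix}0\\u\\2\end{pmatrix},\qquad J=\begin{pmatrix}0&0&1\\2y_1&2y_2&u\\0&0&-1\end{pmatrix},\qquad J^+f=\begin{pmatrix}y_1\\y_2\\-1\end{pmatrix}.$$

Thus $x_2=x_*$ for every starting point outside four planes. Here $n$ is odd, so part (i) of the corollary to Theorem 1 does not extend to discontinuous $g$ with convergence almost everywhere.
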